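\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\pr}{\mathrm{P}}
\DeclareMathOperator{\bdiag}{bdiag}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tsp}{\mathrm{\scriptscriptstyle T}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\R}[1]{\mathbb{R}^{#1}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\I}{\mathcal{I}}

\title{Uniform prediction of random effects in normal linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
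We give a closed-form prediction interval for any linear combination of fixed
and random effects in a normal linear mixed model. Its coverage probability is
at least nominal at every parameter value, singular covariance matrices of
random effects included, with no remainder term. The guarantee requires a
nominal level of at least 70\%, and that a design quantity introduced by Ekvall
and Bottai is below a threshold throughout the parameter set. The threshold,
which we do not compute, depends only on the level, two tuning constants, and
the number of covariance parameters. The condition holds for many clustered and
crossed designs once every factor has enough levels. Plug-in and Prasad--Rao
intervals can have limiting coverage of one half or less in the same designs.
When confounding between covariance parameters is bounded, the proposed interval
has the smallest order of length possible for a valid equivariant interval, and
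it is asymptotically as short as the interval for known covariance parameters
whenever any such interval can be. Some overcoverage is unavoidable: already in
the simplest model, no prediction set whose radius satisfies a sub-Gaussian tail
condition has coverage tending uniformly to the nominal level.
\end{abstract}

\section{Introduction} \label{sec:intro}

Linear mixed models are often fitted in order to learn about the random effects
themselves, such as the mean of a small area, the breeding value of an animal,
or the effect of a treatment in a new study. The reported uncertainty is
computed from estimated covariance parameters. When an estimated variance is
zero, or an estimated correlation is $\pm 1$, that uncertainty can vanish
although the data do not rule out substantial heterogeneity. We ask how to
construct intervals that are reliable in such cases, and how long they must be.

Suppose a vector $Y \in \R{n}$ of responses satisfies
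\begin{equation} \label{eq:model}
  Y = X\beta + ZU + E,
\end{equation}
where $X \in \R{n\times p}$ and $Z \in \R{n \times q}$ are known, and $U \sim
\rN(0, \Psi)$ and $E \sim \rN(0, \sigma^2 I_n)$ are independent. The unknown
covariance parameters form a vector $\psi \in \mathbb{P} \subseteq \R{r}$. The
target is $\mu = l_1^\tsp \beta + l_2^\tsp U$ for known $l_1$ and $l_2$.
Following \citet{morris1983}, we call a prediction set $\J = \J(Y)$ \emph{valid}
at level $1 - \alpha$ if
\begin{equation} \label{eq:valid}
  \pr_{\beta, \psi}(\mu \in \J) \geq 1 - \alpha \quad
  \text{for every } \beta \in \R{p} \text{ and } \psi \in \mathbb{P},
\end{equation}
the probability being over both $U$ and $E$. Let $\Phi$ and $\phi$ be the
standard normal distribution function and density, and $z = \Phi^{-1}(1 -
\alpha/2)$. Were $\psi$ known, one would use the oracle interval $b(\psi) \pm z
v(\psi)^{1/2}$, where $b(\psi)$ is the best linear unbiased predictor and
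$v(\psi)$ its mean squared error.

Substituting an estimate for $\psi$ gives the interval of \citet{cox1975}. Much
work has gone into improving it, by correcting the mean squared error
\citep{kackar1984,prasad1990}, expanding the coverage probability
\citep{datta2002}, bootstrapping \citep{hall2006,chatterjee2008}, or adjusting
the likelihood \citep{li2010,yoshimori2014}. The resulting approximations can be
very accurate, but their theory concerns interior parameters and does not give
\eqref{eq:valid}, even in the limit. Finite-sample guarantees are known for
particular models \citep{he1992,syring2022}. One can also always take the union
of oracle intervals over a confidence region for $\psi$ and apply Bonferroni's
inequality, at the price of optimizing over the region and using its worst
point.

For the parameter $\psi$ itself, uniform theory is now available.
\citet{ekvall2025} showed that the score is close to normal, regardless of the
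distance to the boundary, when a certain ratio of matrix norms is small.
\citet{shedden2026} obtained intervals for single elements of $\psi$ under the
same condition, and \citet{zhang2025} gave finite-sample intervals by sample
splitting. Prediction raises a different difficulty. Near the boundary,
$v(\psi)$ can be as small as the standard error $s(\psi)$ of its estimator. The
scale of the prediction error then cannot be estimated with vanishing relative
error, however close to normal the score is.

Our main result, Theorem \ref{thm:main}, is that a closed-form interval computed
from a single restricted maximum likelihood fit satisfies \eqref{eq:valid}. It
requires $\alpha \leq 0.3$ and that the ratio of \citet{ekvall2025} is small
enough throughout $\mathbb{P}$, and no other condition on the design. In
addition to a familiar correction of the mean squared error, the interval
replaces an estimate $\hat v$ of $v(\psi)$, with standard error $\hat s$, by
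\[
  \tfrac12\{\hat v + (\hat v^2 + k_1 \hat s^2)^{1/2}\}, \qquad k_1 > 1 + z^2.
\]
This adds a term of order $s^2/v$ to the variance when $s$ is small relative to
$v$, and one of order $s$ otherwise. To our knowledge, it is the first
closed-form interval shown both to satisfy \eqref{eq:valid} in general models of
the form \eqref{eq:model} and to approach the oracle length away from the
boundary. The closest earlier work is that of \citet{yoshimori2014}, who treated
the Fay--Herriot model at a fixed positive variance. The constant $1 + z^2$
appears in their likelihood adjustment, and the square root above is the form
their estimator takes near the boundary. That this form gives sufficient
coverage at every distance from the boundary follows from a new inequality for
normal variables, Theorem \ref{thm:ineq}.

Two further results show what cannot be improved. If confounding between the
covariance parameters is bounded, then $(v + s)^{1/2}$ is the optimal order of
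length for valid equivariant sets, and our interval attains it (Theorem
\ref{thm:length}). Moreover, under a tail condition on the radius of the set,
the inequality in \eqref{eq:valid} cannot be made an equality, even
asymptotically and in the simplest model (Theorem \ref{thm:imposs}). Thus, the
uniformly correct coverage that \citet{ekvall2025} obtained for $\psi$ does not
carry over to the random effects.

\section{Background on prediction near the boundary} \label{sec:boundary}

The main issues are visible in the introductory example of \citet{ekvall2025},
with a random effect as the target. Proofs are collected in the Supplementary
Material.

\begin{example} \label{ex:intro}
Let $Y_i = U_i + E_i$ for $i \in \{1, \dots, n\}$, where $U_i \sim \rN(0, \psi)$
and $E_i \sim \rN(0, 1)$ are all independent, $\psi \in [0, \infty)$, and $\mu =
U_1$. Then $b(\psi) = \psi Y_1/(1 + \psi)$, and the maximum likelihood estimator
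is $\hat\psi = \max(n^{-1}\sum_i Y_i^2 - 1, 0)$. The quantities defined in
general in \eqref{eq:vsg} below are
\begin{equation} \label{eq:ex}
  v(\psi) = \frac{\psi}{1 + \psi}, \quad
  s(\psi) = \frac{(2/n)^{1/2}}{1 + \psi}, \quad
  g(\psi) = \frac{2}{n(1 + \psi)},
\end{equation}
where $g$ approximates the mean squared error added by estimating $\psi$. The
Prasad--Rao interval is $b(\hat\psi) \pm z\{v(\hat\psi) +
2g(\hat\psi)\}^{1/2}$, and it contains the plug-in interval. When $\hat\psi =
0$, its endpoints are $\pm 2z n^{-1/2}$. Under $\psi = n^{-3/4}$, the
probability that $\hat\psi = 0$ tends to $1/2$, while the probability that
$\vert U_1\vert \leq 2zn^{-1/2}$ tends to zero. Hence both intervals have
limiting coverage at most $1/2$ along this sequence, whatever the nominal level.
\end{example}

We will see that a valid set in Example \ref{ex:intro} must have length of order
at least $n^{-1/4}$ when $\psi = 0$. One might hope that some set of that size
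has coverage tending to $1 - \alpha$ uniformly in $\psi > 0$. The next result
rules this out, subject to a tail condition.

\begin{theorem} \label{thm:imposs}
In Example \ref{ex:intro}, let $\J_n$ be any measurable prediction sets, with
radii $L_n = \sup\{\vert u\vert : u \in \J_n \cup \{0\}\}$. Suppose that, for
some $K < \infty$ and every $x > 0$,
\[
  \limsup_{n\to\infty} \pr_0(n^{1/4} L_n > x) \leq K\exp(-x^2/K).
\]
Then, for any $\alpha \in (0, 1)$ and $0 < h_1 < h_2 < \infty$,
\[
  \liminf_{n\to\infty}\ \sup_{h_1 \leq n^{1/2}\psi \leq h_2}
  \vert \pr_\psi(U_1 \in \J_n) - (1 - \alpha)\vert > 0.
\]
\end{theorem}

The sets need not be intervals or symmetric. The tail condition holds whenever
$n^{1/2}L_n^2$ grows at most quadratically in the standardized score at zero;
for the intervals in this paper it grows linearly. The proof shows that constant
limiting coverage would produce a holomorphic square root on an annulus. The use
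of analytic continuation to exclude similar procedures goes back to work on the
Behrens--Fisher problem \citep{linnik1968}.

We therefore aim for the inequality \eqref{eq:valid}. Suppose $v/s \to h \in [0,
\infty)$ in Example \ref{ex:intro}, and measure variances in units of $s$. In
the limit one observes $h + N$ and must cover $h^{1/2}\xi$, where $N$ and $\xi$
are independent standard normal variables. This problem has an explicit
solution.

\begin{theorem} \label{thm:ineq}
If $z \geq 1$ and $k \geq 1 + z^2$, then, for every $h \geq 0$,
\[
  \pr\left( h\xi^2 < \frac{z^2}{2}\left[h + N + \{(h + N)^2 + k\}^{1/2}\right]
  \right) > 2\Phi(z) - 1 .
\]
\end{theorem}

The probability tends to $2\Phi(z) - 1$ as $h \to \infty$, so nothing is lost
far from the boundary. The estimate $\{y + (y^2 + k)^{1/2}\}/2$ maximizes $-(y -
h)^2/2 + (k/4)\log h$ over $h > 0$, which is the connection to the adjusted
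likelihoods of \citet{li2010} and \citet{yoshimori2014}.

\section{Model and prediction interval} \label{sec:model}

In \eqref{eq:model}, let $\Psi = \Psi(\psi)$ be a linear function of $\psi$.
Either $\sigma^2 = \psi_r$ and $\Psi$ depends on the other elements, or
$\sigma^2 > 0$ is known. The second case includes the Fay--Herriot model and
random effects meta-analysis. Effects of unobserved groups correspond to columns
of zeros in $Z$.

Suppose $X$ has rank $p < n$, put $n_0 = n - p$, and let $V \in \R{n\times n_0}$
have orthonormal columns with $V^\tsp X = 0$. Then
\[
  V^\tsp Y \sim \rN\{0, \Sigma(\psi)\}, \quad
  \Sigma(\psi) = V^\tsp Z\Psi(\psi) Z^\tsp V + \sigma^2 I_{n_0}.
\]
Let $\mathbb{K}$ be the closed convex cone of $\psi$ such that $\Psi(\psi)$ is
positive semi-definite and, if $\sigma^2$ is unknown, $\psi_r \geq 0$. The
parameter set $\mathbb{P}$ consists of the $\psi \in \mathbb{K}$ for which
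$\Sigma(\psi)$ is positive definite. Let $\ell$, $S$, and $\I$ be the restricted
log-likelihood, score, and information. We assume throughout that $\psi$ is
identifiable from $V^\tsp Y$, so that $\I(\psi)$ is positive definite. For $u
\in \R{r}$, define
\[
  A(u, \psi) = \Sigma(\psi)^{-1/2}\Big(\sum_{j = 1}^r u_j
  \frac{\partial \Sigma}{\partial \psi_j}\Big)\Sigma(\psi)^{-1/2}, \quad
  \Vert u\Vert_\psi^2 = u^\tsp \I(\psi) u = \tfrac12\Vert A(u, \psi)\Vert_F^2 .
\]
Here $\Vert \cdot\Vert_F$ is the Frobenius norm, and $\Vert\cdot\Vert$ denotes
the spectral or Euclidean norm.

The design enters our results through two numbers. The first is any $a > 0$ such
that
\begin{equation} \label{eq:a}
  \Vert A(u, \psi)\Vert \leq a \Vert A(u, \psi)\Vert_F \quad
  \text{for all } u \in \R{r} \text{ and } \psi \in \mathbb{P}.
\end{equation}
This is a uniform bound on the ratio introduced by \citet{ekvall2025}, and
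$a^{-2}$ can be thought of as an effective number of replicates. The second is
any $\tau \geq 1$ with the following property:
\begin{equation} \label{eq:tau}
\begin{gathered}
  \text{for every $\psi \in \mathbb{P}$ there is a $u^\circ$ with
  $\Vert u^\circ\Vert_\psi \leq \tau$}\\
  \text{such that $u^\circ + u \in \mathbb{K}$ whenever $\Vert u\Vert_\psi \leq 1$.}
\end{gathered}
\end{equation}
Thus, $\tau$ must be large when $\mathbb{K}$ is a thin cone in the information
metric, as happens when two variance components are nearly confounded.
Statements involving $\tau$ assume it is finite. In Example \ref{ex:intro} we
can take $a = n^{-1/2}$ and $\tau = 1$.

Let $\check\beta = (X^\tsp X)^{-1}X^\tsp Y$. The best linear unbiased predictor
is $b(\psi) = l_1^\tsp\check\beta + \E_\psi(\mu - l_1^\tsp\check\beta \mid
V^\tsp Y)$. With $\nabla$ denoting the gradient in $\psi$, define
\begin{equation} \label{eq:vsg}
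\begin{gathered}
  v(\psi) = \var_\psi\{\mu - b(\psi)\}, \qquad
  s(\psi) = \{\nabla v(\psi)^\tsp \I(\psi)^{-1}\nabla v(\psi)\}^{1/2},\\
  g(\psi) = \tr[\I(\psi)^{-1}\cov_\psi\{\nabla b(\psi)\}].
\end{gathered}
\end{equation}
The last is the correction of \citet{kackar1984}. None of the three depends on
$\beta$. The following lemma indicates why that correction is too small to help
near the boundary.

\begin{lemma} \label{lem:g}
For every $\psi \in \mathbb{P}$, $g(\psi) \leq 6 r a \tau^2 s(\psi)$.
\end{lemma}

Let $\hat\psi$ be a measurable maximizer of $\ell$ over $\mathbb{P}$, or a fixed
point of $\mathbb{P}$ if there is no maximizer. Put $\hat s = s(\hat\psi)$,
$\hat g = g(\hat\psi)$, and
\[
  \hat v = v(\hat\psi) + \nabla v(\hat\psi)^\tsp \I(\hat\psi)^{-1}S(\hat\psi).
\]
The second term vanishes when $\hat\psi$ is interior. Otherwise it is one
scoring step that ignores the constraints, as in \citet{ketz2018} and
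\citet{shedden2026}, and it can make $\hat v$ negative. For constants $k_1, k_2
> 0$, let
\begin{equation} \label{eq:vtilde}
  \tilde v = \tfrac12\{\hat v + (\hat v^2 + k_1\hat s^2)^{1/2}\} + k_2\hat g,
  \qquad
  \omega = a^3\bar v + a^{-1/2}\hat g^2/\bar v,
\end{equation}
where $\bar v = v(\hat\psi) + \hat s + \hat g$, and $\omega = 0$ if $\bar v =
0$. We study the closed intervals
\[
  \J_0 = b(\hat\psi) \pm z\tilde v^{1/2}, \qquad
  \J_1 = b(\hat\psi) \pm z(\tilde v + \omega)^{1/2}.
\]
The first term of $\omega$ absorbs a remainder of order $a^4$, and the second
protects against severe confounding. By Lemma \ref{lem:g}, the second term is at
most $6ra^{1/2}\tau^2\hat g$. Hence the two intervals nearly agree when $a$ is
small and $\tau$ is moderate.

\section{Coverage and length} \label{sec:results}

\subsection{Finite-sample coverage}

\begin{theorem} \label{thm:main}
Fix $r$, $\alpha \in (0, 0.3]$, $k_1 > 1 + z^2$, and $k_2 > 2$. There are $a_0 >
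0$ and $C < \infty$, depending only on these four numbers, such that the
following hold for every model in Section \ref{sec:model} with $r$ covariance
parameters and every target $\mu$.
\begin{enumerate}
\item[(i)] If $a \leq a_0$, then $\pr_{\beta,\psi}(\mu \in \J_1) \geq 1 -
\alpha$ for all $\beta \in \R{p}$ and $\psi \in \mathbb{P}$.
\item[(ii)] If $a\tau^2 \leq a_0$, then $\pr_{\beta,\psi}(\mu \in \J_0) \geq 1 -
\alpha - Ca^4$ for all $\beta \in \R{p}$ and $\psi \in \mathbb{P}$.
\end{enumerate}
\end{theorem}

The parameter is not confined to a compact set, and any number of its elements
may be at or near the boundary. Part (i) does not involve $\tau$. Taking $l_2 =
0$ gives a confidence interval for $l_1^\tsp\beta$ whose corrections resemble
those of \citet{kenward1997}, and whose level is guaranteed under the same
condition.

The normal approximation to the score has an error of order $a$ in general, so
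the absence of such a term in the theorem calls for explanation. When $v/s$ is
bounded, the strict inequality in Theorem \ref{thm:ineq} absorbs the error. When
$v/s$ is large, the coverage is insensitive to it, and a second-order expansion
applies. Nuisance parameters can be on the boundary in that case too, and then
$\hat\psi$ is not approximately normal. It is, however, close to a projection of
the standardized score on a convex set. Because projections are contractions,
the loss from estimating $\psi$ in $b$ and $v$ is at most $2g$ to leading order,
whatever the local shape of $\mathbb{P}$.

Neither lower limit for the constants can be reduced.

\begin{proposition} \label{prop:sharp}
Consider Example \ref{ex:intro} with $a = n^{-1/2}$. If $k_1 < 1 + z^2$ or $k_2
< 2$, then neither $\J_0$ nor $\J_1$ satisfies \eqref{eq:valid} for any
sufficiently large $n$.
\end{proposition}

\subsection{Optimal length}

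Call a prediction set equivariant if $\J(Y + Xt) = \J(Y) + l_1^\tsp t$ for every
$t \in \R{p}$. Both $\J_0$ and $\J_1$ are equivariant, and so is every set when
there are no fixed effects. Let $\vert \J\vert$ denote Lebesgue measure.

\begin{theorem} \label{thm:length}
Write $v = v(\psi)$ and $s = s(\psi)$ at the true $\psi$, and suppose $v + s >
0$.
\begin{enumerate}
\item[(i)] Fix $r$, $\alpha$, $k_1$, and $k_2$. Along any sequence of models,
targets, and parameters with $a \to 0$ and $\tau$ bounded, for $j \in \{0, 1\}$,
\[
  \vert \J_j\vert = 2z\left(\tfrac12\left[v + sN + \{(v + sN)^2 +
  k_1s^2\}^{1/2}\right]\right)^{1/2}\{1 + o_\pr(1)\},
\]
where $N \to \rN(0, 1)$ in distribution. In particular, $\vert\J_j\vert =
O_\pr\{(v + s)^{1/2}\}$. If also $s/v \to 0$, then $\vert\J_j\vert/(2zv^{1/2})
\to 1$ in probability and the coverage probability is $1 - \alpha + O(s^2/v^2 +
a^2)$.
\item[(ii)] In any model, if $\J$ is equivariant and satisfies \eqref{eq:valid},
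then, for every $z' \in (0, z)$,
\[
  \pr_\psi\left\{\vert\J\vert > 2z'\Big(v + \frac{s}{4\tau}\Big)^{1/2}\right\}
  \geq 2\{\Phi(z) - \Phi(z')\}^2 .
\]
\end{enumerate}
\end{theorem}

Part (ii) holds at each parameter separately, so it also applies to sets
designed to be short at that parameter. Together with Theorem \ref{thm:main}, the
two parts determine the cost of not knowing $\psi$ when $a \to 0$ and $\tau$ is
bounded. The optimal order of length is $(v + s)^{1/2}$. A valid equivariant set
can have the oracle length asymptotically if and only if $s/v \to 0$, and $\J_1$
then does. In Example \ref{ex:intro}, the optimal order at $\psi = 0$ is
$n^{-1/4}$, and the oracle length is attainable exactly when $n^{1/2}\psi \to
\infty$.

\subsection{Independent clusters and crossed random effects}

Suppose there are $f$ factors, nested or crossed, and
\begin{equation} \label{eq:blocks}
  \Psi = \bdiag(I_{m_1}\otimes\Psi_1, \dots, I_{m_f}\otimes\Psi_f),
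\end{equation}
where each $\Psi_j$ is an unrestricted covariance matrix. Let $m = \min_j m_j$.
Multiplying the columns of $Z$ belonging to one factor by a positive constant is
a linear reparameterization that changes neither \eqref{eq:a} nor
\eqref{eq:tau}. The next result may therefore be applied after any such scaling.

\begin{theorem} \label{thm:design}
Assume \eqref{eq:blocks} and that, for some $c_1 \geq 1$, (i) $\Vert V^\tsp
Z\Vert^2 \leq c_1$; (ii) at most $m/4$ eigenvalues of $Z^\tsp VV^\tsp Z$ are
less than $1/c_1$; and (iii) if $\sigma^2$ is unknown, $n_0 - q \geq n_0/c_1$.
Then $\psi$ is identifiable, and \eqref{eq:a} and \eqref{eq:tau} hold with $a =
c_2m^{-1/2}$ and $\tau = c_2$, where $c_2$ depends only on $c_1$ and $r$.
\end{theorem}

Because $Z^\tsp Z - Z^\tsp VV^\tsp Z$ is positive semi-definite with rank at
most $p$, the conditions can be checked on $Z^\tsp Z$ when $p/m$ is small. For
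large $m$ and small $p/m$, they hold in both settings of \citet{ekvall2025}:
independent clusters whose matrices $Z_i^\tsp Z_i$ have eigenvalues bounded away
from zero and infinity and whose ratio $n/q$ is bounded below by a constant
greater than one, and complete crossed layouts.

They also hold in incomplete two-way layouts with random intercepts and at most
one observation per cell, in any pattern. Suppose the row counts lie in $[t_1/c,
t_1]$, the column counts lie in $[t_2/c, t_2]$, $\min(t_1, t_2) \geq 32c^2$, and
$p \leq m/8$. If the columns of $Z$ are normalized, the off-diagonal block of
$Z^\tsp Z$ has squared Frobenius norm at most $c^2n/(t_1t_2) \leq m/32$. Hence
at most $m/8$ eigenvalues are less than $1/2$, and none exceeds two. Scaling the
two factors by $t_1^{-1/2}$ and $t_2^{-1/2}$ instead changes the eigenvalues by
at most a factor $c$. Condition (iii) holds since $q \leq n/16$.

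The following is immediate from Theorems \ref{thm:main} and \ref{thm:design},
since $c_2m^{-1/2} \leq m^{-2/5}$ for large $m$.

\begin{corollary} \label{cor:design}
Assume the conditions of Theorem \ref{thm:design}, let $\alpha$, $k_1$, and
$k_2$ be as in Theorem \ref{thm:main}, and use $a = m^{-2/5}$ in
\eqref{eq:vtilde}. There are $m_0$ and $C$, depending only on $r$, $\alpha$,
$k_1$, $k_2$, and $c_1$, such that if $m \geq m_0$, then $\J_1$ satisfies
\eqref{eq:valid} and $\J_0$ has coverage at least $1 - \alpha - Cm^{-2}$ at
every parameter.
\end{corollary}

\section{Final remarks} \label{sec:final}

The uncertainty that matters most for prediction near the boundary is that of
the prediction variance, measured by $s$. Classical corrections of the mean
squared error are instead of the order of $g$, which is much smaller there.
Accounting for both gives a valid interval under the condition that makes the
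score uniformly close to normal.

The threshold $a_0$ is obtained by a subsequence argument and is not explicit.
We have not run simulations, so how many levels suffice in practice remains to
be determined. With $k_1 = 1 + z^2$ and $k_2 = 2$, the proof of Theorem
\ref{thm:main} shows that any undercoverage of $\J_1$ tends to zero uniformly as
$a \to 0$, but we do not know whether \eqref{eq:valid} holds exactly. Our
constants depend on $r$, the results concern one target at a time, and normality
is used to make the prediction error independent of $V^\tsp Y$. We also do not
know whether the tail condition in Theorem \ref{thm:imposs} can be weakened.

\appendix
\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of Theorem \ref{thm:imposs}}

Let $\epsilon = (2/n)^{1/4}$ and write $\psi = h\epsilon^2$. If the conclusion
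fails, then along a subsequence the coverage tends to $1 - \alpha$ for all $h$
in an open subinterval of $(0, \infty)$. Under $\psi = 0$, the log-likelihood
ratio of $h\epsilon^2$ to zero is $hW_n - h^2/2 + o_\pr(1)$, where $W_n =
(2n)^{-1/2}\sum_i(Y_i^2 - 1)$ is asymptotically standard normal. By contiguity
we may replace $\J_n$ by the empty set when $L_n = \infty$. Define the random
entire function
\[
  F_n(\lambda) = \int_{\J_n/\epsilon} e^{-\lambda u^2}du, \qquad
  \vert F_n(\lambda)\vert \leq 2(L_n/\epsilon)
  \exp\{(L_n/\epsilon)^2\max(-\mathrm{Re}\,\lambda, 0)\}.
\]
By Montel's theorem, $(F_n)$ is tight for locally uniform convergence. Along a
further subsequence, $(W_n, L_n/\epsilon, F_n)$ therefore converges in
distribution under $\psi = 0$ to some $(W, L, F)$. The displayed bound holds for
$F$ and $L$, and $L$ has a sub-Gaussian tail.

Under $h\epsilon^2$, the conditional distribution of $U_1/\epsilon$ given $Y$ is
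within $o_\pr(1)$ of $\rN(0, h)$ in total variation. The conditional coverage is
thus $(2\pi h)^{-1/2}F_n\{1/(2h)\} + o_\pr(1)$, and the first term lies in $[0,
1]$. By Le Cam's third lemma, the coverage tends to
\[
  (2\pi h)^{-1/2}G(h), \qquad G(h) = \E[e^{hW - h^2/2}F\{1/(2h)\}].
\]
The bound on $F$ and the Cauchy--Schwarz inequality show that, for large enough
$h_0$, $G$ is holomorphic on the connected set $\{\mathrm{Re}\,h > 0\} \cup
\{\vert h\vert > h_0\}$. The identity $G(h)^2 = 2\pi(1 - \alpha)^2h$ holds on an
interval and hence on that whole set. Along a large circle about the origin, the
left side has even winding number and the right side has winding number one.
This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:ineq}}

The probability is one if $h = 0$ and is increasing in $k$, so suppose $h > 0$
and $k = 1 + z^2$. Put $\kappa = k/4 \geq 1/2$, $t = z^2/2 = 2\kappa - 1/2$, and
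$\chi = \xi^2/z^2$. The map $y \mapsto \{y + (y^2 + k)^{1/2}\}/2$ is the inverse
of the increasing map $w \mapsto w - \kappa/w$ on $(0, \infty)$. The
complementary event therefore has probability
\[
  Q(h) = \E\,\Phi\{h\chi - \kappa/(h\chi) - h\},
\]
which tends to $\pr(\chi > 1) = 2 - 2\Phi(z)$ as $h \to \infty$. It suffices to
show $Q'(h) > 0$.

The derivative of the integrand is bounded locally uniformly in $h$.
Differentiating and then substituting $w = h\chi$, we find that $Q'(h)$ is a
positive multiple of $\int_0^\infty(\rho - h)\varpi(w)dw$, where
\[
  y = w - \kappa/w, \quad \rho = w + \kappa/w, \quad
  \varpi(w) = w^{-1/2}\exp\{-tw/h - (y - h)^2/2\}.
\]
We add a derivative that makes the integrand positive. Let $\theta = w/\rho \in
(0, 1)$ and $\mathcal{D} = w\,d/dw$. Then
\[
  y = (2\theta - 1)\rho, \quad \kappa = \theta(1 - \theta)\rho^2, \quad
  \mathcal{D}y = \rho, \quad \mathcal{D}\rho = y, \quad
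  \mathcal{D}\theta = 2\theta(1 - \theta).
\]
For a rational function $F$ with no poles in $(0, \infty)$, put
\[
  \mathcal{L}F = (wF\varpi)'/\varpi = \mathcal{D}F + F\{1/2 - tw/h - (y - h)\rho\}.
\]
Since $\varpi$ decays faster than any power at zero and infinity,
$\int_0^\infty(\mathcal{L}F)\varpi\,dw = 0$. The identities above give
\begin{align*}
  \rho\{\rho - h + \mathcal{L}(1/\rho)\} &=
    2\kappa/\theta + 3/2 - 2\theta - t\theta\rho/h,\\
  \rho\,\mathcal{L}(\theta/\rho^2) &=
    \theta(9/2 - 6\theta)/\rho - t\theta^2/h - \theta(2\theta - 1)\rho + \theta h.
\end{align*}
Subtract $t/h$ times the second line from the first. With $F = 1/\rho -
t\theta/(h\rho^2)$ and $\zeta = t\theta^2\rho/(\kappa h) > 0$, the result is
\[
  \rho(\rho - h + \mathcal{L}F) =
  \frac{\kappa(1 - \theta)}{\theta}(\zeta^2 - 2B_1\zeta + B_2),
\]
where $B_1 = 1 + \theta(9/4 - 3\theta)/\kappa$ and $B_2 = 2 + 2\theta +
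3\theta/(2\kappa)$. This is positive if $B_1 < B_2^{1/2}$.

The difference $B_2^{1/2} - B_1$ is concave in $1/\kappa \in [0, 2]$ and
positive at $1/\kappa = 0$. It remains to check $1/\kappa = 2$, where $B_2 = 2 +
5\theta$ and
\[
  B_1 = 11/8 + 3\theta/2 - 6(\theta - 1/4)^2 = 59/32 - 6(\theta - 3/8)^2 .
\]
If $\theta \geq 2/5$, then $B_1 < 2 \leq B_2^{1/2}$. On $[0, 2/5]$ we have
$B_2^{1/2} \geq 7/5 + 3\theta/2 > B_1$, where the first inequality holds at both
endpoints and hence throughout by concavity. \qed

\subsection{Standardized coordinates and proof of Lemma \ref{lem:g}}
\label{sec:coord}

Fix $\psi \in \mathbb{P}$ and use the coordinates $x = \I(\psi)^{1/2}(\psi' -
\psi)$ for other parameters $\psi'$. Directions in $\mathbb{K}$ are transformed
by the same matrix. The quantities in \eqref{eq:vsg} and \eqref{eq:vtilde} are
unaffected by this change of coordinates. From now on $v$, $s$, and $g$ without
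arguments are evaluated at $\psi$, that is, at $x = 0$.

Let $R = \Sigma(\psi)^{-1/2}V^\tsp Y$ and $e = \mu - b(\psi)$. Both are linear
in $(U, E)$ and free of $\beta$. Under $x$, their joint covariance matrix has
the form
\begin{equation} \label{eq:joint}
  \begin{bmatrix} I & 0\\ 0 & v\end{bmatrix} +
  \begin{bmatrix} A(x) & d(x)\\ d(x)^\tsp & \gamma^\tsp x\end{bmatrix},
  \qquad A(x) = \sum_i x_iA_i, \quad d(x) = \sum_i x_id_i .
\end{equation}
In particular, $R$ and $e$ are independent under $\psi$. The second matrix is
positive semi-definite when $x$ is a direction in $\mathbb{K}$. Also,
$\tr(A_iA_j) = 2\delta_{ij}$ and $\Vert A(x)\Vert \leq 2^{1/2}a\Vert x\Vert$.
With $G(x) = \{I + A(x)\}^{-1}$, normal conditioning gives
\begin{equation} \label{eq:bv}
  b(x) - b(0) = d(x)^\tsp G(x)R, \qquad
  v(x) = v + \gamma^\tsp x - d(x)^\tsp G(x)d(x).
\end{equation}
Hence $s = \Vert\gamma\Vert$ and $g = \tr(\Gamma)$, where $\Gamma_{ij} =
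d_i^\tsp d_j$.

\begin{proof}[Proof of Lemma \ref{lem:g}]
For a direction $x$ in $\mathbb{K}$, positive semi-definiteness gives
\begin{equation} \label{eq:psd}
  d(x)d(x)^\tsp \leq (\gamma^\tsp x)A(x),
\end{equation}
so $\Vert d(x)\Vert^2 \leq 2^{1/2}as\Vert x\Vert^2$. Apply this to $u^\circ$
plus and minus the $i$th coordinate vector. Both have norm at most $2\tau$, and
$d_i$ is half the difference of their images under $d$. Thus $\Vert d_i\Vert^2
\leq 2^{5/2}a\tau^2s$. Now sum over $i$.
\end{proof}

We will use one more identity. For a complex symmetric $A$ with $\Vert A\Vert_F
< 1$, let $f_A(y) = \det(I + A)^{-1/2}\exp[y^\tsp\{I - (I + A)^{-1}\}y/2]$. For
real $A$, this is the density of $\rN(0, I + A)$ relative to $\rN(0, I)$. The
real matrix $(I + A)^{-1} + (I + \bar A)^{-1} - I$ equals $(I + A)^{-1}(I -
A\bar A)(I + \bar A)^{-1}$ and is positive definite. A Gaussian integral
therefore gives, for $R \sim \rN(0, I)$,
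\begin{equation} \label{eq:chisq}
  \E\vert f_A(R)\vert^2 = \det(I - A\bar A)^{-1/2} \leq (1 - \Vert A\Vert_F^2)^{-1/2}.
\end{equation}

\subsection{The restricted maximum likelihood estimator}

In this subsection, $c$ and $C$ are positive constants that depend only on $r$
and may change from line to line. The first lemma localizes the global
maximizer. Its proof is a covering argument in the manner of \citet{lecam1973}.

\begin{lemma} \label{lem:local}
If $a$ is small enough, depending only on $r$, then for all $\psi \in
\mathbb{P}$ and $0 \leq t \leq 1/a$,
\[
  \pr_\psi\{\ell(\psi') \geq \ell(\psi) \text{ for some } \psi' \in \mathbb{P}
  \text{ with } \Vert\psi' - \psi\Vert_\psi > t\} \leq Ce^{-ct^2}.
\]
\end{lemma}

\begin{proof}
For $\psi' \in \mathbb{P}$, let $e^{\lambda_i}$ be the eigenvalues of
$\Sigma(\psi)^{-1}\Sigma(\psi')$, and put $L = \max_i\vert\lambda_i\vert$ and $D
= D(\psi') = \sum_i\log\cosh(\lambda_i/2)$. The densities of $V^\tsp Y$ satisfy
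$\int(p_\psi p_{\psi'})^{1/2} = e^{-D/2}$.

Parameterize the segment from $\psi$ to $\psi'$ as $\psi(u) = (\psi +
e^u\psi')/(1 + e^u)$, $u \in \R{}$. The eigenvalues of $A\{d\psi(u)/du,
\psi(u)\}$ are
\[
  y_i(u) = \frac{e^{u + \lambda_i}}{1 + e^{u + \lambda_i}} - \frac{e^u}{1 + e^u}.
\]
Both $\int y_i(u)^2du = \lambda_i\coth(\lambda_i/2) - 2$ and
$\log\cosh(\lambda_i/2)$ are within constant factors of $\min(\lambda_i^2,
\vert\lambda_i\vert)$. By \eqref{eq:a}, $y_i(u)^2 \leq a^2\Vert y(u)\Vert^2$ for
all $i$ and $u$. Integrating gives
\begin{equation} \label{eq:LD}
  \min(L^2, L) \leq Ca^2D.
\end{equation}
If $L \leq 1$, then $\Vert\psi' - \psi\Vert_\psi^2 = \sum_i(e^{\lambda_i} -
1)^2/2 \leq CD$. If $L > 1$, then $D \geq c/a^2$. In both cases, $\Vert\psi' -
\psi\Vert_\psi > t$ implies $D \geq ct^2$.

The length of the segment in the information metric is $2^{-1/2}\int\Vert
y(u)\Vert du$. For $u \leq -L$, $\vert y_i(u)\vert$ is within a factor four of
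$e^u\vert e^{\lambda_i} - 1\vert$. For $u \geq L$, it is within a factor four of
$e^{-u}\vert e^{-\lambda_i} - 1\vert$. The integral is therefore at most $C$
times its part over $\vert u\vert \leq L + 1$. By the Cauchy--Schwarz inequality
and \eqref{eq:LD}, the length is at most
\begin{equation} \label{eq:pathlength}
  C\{(L + 1)D\}^{1/2} \leq C(D^{1/2} + aD).
\end{equation}

Give $\mathbb{P}$ the path metric defined by the information. Along a path of
length $\delta$, the matrix $\Sigma$, and hence the information norm, changes by
at most a factor $\exp(2^{1/2}\delta)$. A ball of radius $1/10$ about any
$\psi_*$ is thus contained in
\[
  \mathbb{B}(\psi_*) = \{\psi' \in \mathbb{P} :
  \Vert\psi' - \psi_*\Vert_{\psi_*} \leq 1/8\}.
\]
On this convex set the path metric is at most twice the distance in
$\Vert\cdot\Vert_{\psi_*}$. By comparing volumes in $\R{r}$, every ball of
radius $1/10$ is covered by $C$ balls of radius $1/20$. By induction, the points
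joined to $\psi$ by a path of length at most $j/20$ are covered by $C^j$ such
balls. It follows from \eqref{eq:pathlength} that, for each integer $j \geq 0$,
the shell $\{j \leq D < j + 1\}$ is covered by at most $\exp\{C(1 + j^{1/2} +
aj)\}$ sets $\mathbb{B}(\psi_*)$ with $\psi_*$ in the shell.

Fix one such set and let $M$ be the supremum of $p_{\psi'}/p_{\psi_*}$ over it.
In standardized coordinates at $\psi_*$, this ratio is $f_{A(x)}$, which is
holomorphic on the complex ball $\Vert x\Vert \leq 1/4$. By the mean value
inequality, $M^2$ is at most $4^r$ times the average of $\vert f_{A(x)}\vert^2$
over that ball. Hence \eqref{eq:chisq} gives $\E_{\psi_*}(M^2) \leq C$. By the
Markov and Cauchy--Schwarz inequalities,
\[
  \pr_\psi(Mp_{\psi_*} \geq p_\psi) \leq
  \E_{\psi_*}\{M^{3/4}(p_\psi/p_{\psi_*})^{1/4}\} \leq Ce^{-D(\psi_*)/4}.
\]
The probability in the lemma is thus at most the sum of $\exp\{C(1 + j^{1/2} +
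aj) - j/4\}$ over $j \geq \lfloor ct^2\rfloor$. For small $a$, this has the
claimed form.
\end{proof}

Return to the coordinates of Section \ref{sec:coord}, with $\psi$ the true
parameter. Let $\mathcal{E}$ be the event that every parameter $x$ with $\ell(x)
\geq \ell(0)$ has $\Vert x\Vert \leq a^{-1/2}$. For small $a$, the parameters in
that ball form a compact set, so $\ell$ has a maximizer on $\mathcal{E}$. Let
$\hat x$ correspond to $\hat\psi$.

For a nonrandom $\delta$, write $T = O_*(\delta)$ if $\E(\Vert T\Vert^j
1_{\mathcal{E}}) \leq C_j\delta^j$ for every $j \geq 1$, where $C_j$ depends
only on $j$, $r$, $\alpha$, $k_1$, and $k_2$. Such bounds multiply by H\"older's
inequality. Lemma \ref{lem:local} gives
\begin{equation} \label{eq:event}
  \pr(\mathcal{E}^c) \leq Ce^{-c/a}, \qquad \hat x = O_*(1).
\end{equation}
Let $W$ be the standardized score, with elements $W_i = \{R^\tsp A_iR -
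\tr(A_i)\}/2$. It has mean zero and identity covariance matrix. Put $\Delta =
b(\hat x) - b(0)$.

\begin{lemma} \label{lem:expand}
If $a$ is small enough, depending only on $r$, then
\begin{gather}
  \hat v = v + \gamma^\tsp W + O_*(as + g), \qquad
  v(\hat x) = v + O_*(s + g), \label{eq:first1}\\
  \hat s = s + O_*(as + g), \qquad \hat g = g + O_*(ag), \qquad
  \Delta = O_*(g^{1/2}). \label{eq:first2}
\end{gather}
Moreover, with $\Pi$ the Euclidean projection on the closure of the parameter
set in standardized coordinates and $g_* = \E\{\Pi(W)^\tsp\Gamma W\}$,
\begin{equation} \label{eq:bias}
  \E\{(\hat v - v - \Delta^2)1_{\mathcal{E}}\} = -2g_* + O(a^2s + ag),
  \qquad -Cg \leq g_* \leq (1 + Ca)g.
\end{equation}
\end{lemma}

\begin{proof}
The information at $x$ has elements $\I_{ij}(x) = \tr\{G(x)A_iG(x)A_j\}/2$.
Consider the scoring map $T(x) = x + \I(x)^{-1}S(x)$. Since $\tr(GA_i) =
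\tr(GA_iG) + 2\{\I(x)x\}_i$, its elements are
\[
  T_i(x) = R^\tsp M_i(x)R - \tr\{M_i(x)\}, \qquad
  M_i(x) = \tfrac12\sum_j\{\I(x)^{-1}\}_{ij}G(x)A_jG(x).
\]
Thus $T(0) = W$, and
\begin{equation} \label{eq:unbiased}
  \tr\{M_i(x)A_j\} = \delta_{ij} \quad\text{for all } x.
\end{equation}

On the complex ball $\Vert x\Vert \leq c/a$, both $G(x)$ and $\I(x)^{-1}$ are
holomorphic and within $Ca\Vert x\Vert$ of the identity in spectral norm, and
$\Vert M_i(x)\Vert_F \leq C$. All moments of a polynomial of degree at most two
in $R$ are controlled by its second moment. By Cauchy's integral formula, the
suprema over a ball of half the radius of the $j$th derivatives of $T_i(x)$ and
of $d_i^\tsp G(x)R$ are therefore $O_*(a^j)$ and $O_*(a^jg^{1/2})$,
respectively, for $j \leq 2$. On $\mathcal{E}$, $\hat x$ lies in the smaller
ball. Hence
\[
  T(\hat x) = W + Q\hat x + O_*(a^2), \qquad
  \Delta = d(\hat x)^\tsp R + O_*(ag^{1/2}),
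\]
where $Q_{ij} = R^\tsp B_{ij}R - \tr(B_{ij})$ and $B_{ij} = \partial
M_i(0)/\partial x_j$. Cauchy's formula gives $\Vert B_{ij}\Vert_F \leq Ca$, and
\eqref{eq:unbiased} gives $\tr(B_{ij}A_k) = 0$ for every $k$.

The parameter set is convex, so the first-order condition at the maximizer is
$\hat x = \Pi\{\hat x + S(\hat x)\}$. Also, $S(\hat x) = \I(\hat x)\{T(\hat x) -
\hat x\} = W - \hat x + O_*(a)$. Since $\Pi$ is a contraction, it follows with
$P = \Pi(W)$ that
\[
  \hat x = P + O_*(a), \quad T(\hat x) = W + QP + O_*(a^2), \quad
  \Delta = d(P)^\tsp R + O_*(ag^{1/2}).
\]
By \eqref{eq:bv}, $v(\hat x) = v + \gamma^\tsp\hat x - \hat x^\tsp\Gamma\hat x +
O_*(ag)$ and $\nabla v(\hat x) = \gamma - 2\Gamma\hat x + O_*(ag)$. Substituting
in $\hat v = v(\hat x) + \nabla v(\hat x)^\tsp\{T(\hat x) - \hat x\}$ gives
\begin{equation} \label{eq:vhat}
  \hat v = v + \gamma^\tsp(W + QP) + P^\tsp\Gamma P - 2P^\tsp\Gamma W +
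  O_*(a^2s + ag).
\end{equation}
Further, $\partial b(x)/\partial x_i = \{d_i - A_iG(x)d(x)\}^\tsp G(x)R$, so
$\cov_x\{\nabla b(x)\} = \Gamma + O(ag\Vert x\Vert)$. These expansions and
$\I(\hat x)^{-1} = I + O_*(a)$ prove \eqref{eq:first1} and \eqref{eq:first2}.

For the expectations, let $B$ be symmetric and let $F$ be smooth with
$\Vert\nabla F(w)\Vert \leq C(1 + \Vert w\Vert)$. Gaussian integration by parts
in $R$ gives
\begin{equation} \label{eq:ibp}
\begin{split}
  \E[\{R^\tsp BR - \tr(B)\}F(W)] &= \sum_k\E\{\partial_kF(W)R^\tsp BA_kR\}\\
  &= \sum_k\tr(BA_k)\E\{\partial_kF(W)\} + O(a\Vert B\Vert_F),
\end{split}
\end{equation}
because $R^\tsp BA_kR$ has standard deviation at most $2^{1/2}\Vert BA_k\Vert_F
\leq 2a\Vert B\Vert_F$. Mollification approximates $\Pi$ uniformly by smooth
contractions, so we may treat $\Pi$ as smooth in the following three
applications. Recall also that $\Pi(0) = 0$.

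First, $B = B_{ij}$ and $F = \Pi_j$ give $\E(QP) = O(a^2)$. Second, take $B =
(d_id_j^\tsp + d_jd_i^\tsp)/2$, for which $\Vert B\Vert_F \leq g$ and $\tr(BA_k)
= O(ag)$, and $F = \Pi_i\Pi_j$. Summing over $i$ and $j$ gives
\[
  \E[\{d(P)^\tsp R\}^2] = \E(P^\tsp\Gamma P) + O(ag).
\]
Together with \eqref{eq:vhat}, these two facts prove the first part of
\eqref{eq:bias}; by \eqref{eq:event}, removing the indicator from the explicit
terms costs only $O\{a^2(s + g)\}$. Third, for a unit vector $u$, take $B =
A(u)/2$ and $F = u^\tsp\Pi$. Then $\tr(BA_k) = u_k$, so
\[
  \E\{(u^\tsp W)(u^\tsp P)\} = \E\{u^\tsp\nabla F(W)\} + O(a) \leq 1 + Ca.
\]
Summing over a spectral decomposition of $\Gamma$ gives $g_* \leq (1 + Ca)g$.
The lower bound follows from $\Vert P\Vert \leq \Vert W\Vert$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:sharp}}

The intervals are equivariant under rescaling of $\mu$, so whenever $v > 0$ we
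may assume $v = 1$.

\begin{lemma} \label{lem:cover}
Fix $r$, $\alpha$, and $k_1, k_2 > 0$. Consider a sequence of models, targets,
and parameters with $v = 1$ and $a, s, g \to 0$. Let $\eta \in \{0, a^3\}$ and
$\nu = s^2 + g + \eta$. Then $b(\hat\psi) \pm z(\tilde v + \eta\bar v)^{1/2}$
has coverage probability
\begin{equation} \label{eq:cover}
  1 - \alpha + z\phi(z)\left\{\frac{k_1 - 1 - z^2}{4}s^2 + k_2g - 2g_* +
  \eta\right\} + o(\nu) + O(a^2s + a^4).
\end{equation}
If $\tau$ is bounded, then \eqref{eq:cover} with $\eta = a^3$ also holds for
$\J_1$.
\end{lemma}

\begin{proof}
Write $o_*(\nu)$ for a term that is $O_*(\delta\nu)$ with $\delta \to 0$. For
all real $w$ and $u$,
\[
  \vert\tfrac12\{w + (w^2 + k_1u^2)^{1/2}\} - w - k_1u^2/4\vert \leq
  C(\vert w - 1\vert^3 + \vert u\vert^3).
\]
This holds near $(1, 0)$ by Taylor's theorem, and elsewhere because the left
side grows at most quadratically. By Lemma \ref{lem:expand}, $y = \tilde v +
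\eta\bar v$ therefore satisfies
\[
  y = \hat v + k_1s^2/4 + k_2g + \eta + o_*(\nu), \qquad
  (y - 1)^2 = (\gamma^\tsp W)^2 + o_*(\nu).
\]
If $\tau$ is bounded, the second term of $\omega$ is $O_*(a^{1/2}g)$ by Lemma
\ref{lem:g}, so the same holds for $y = \tilde v + \omega$.

Now $\mu - b(\hat\psi) = e - \Delta$, where $e \sim \rN(0, 1)$ is independent of
$R$. Given $R$, the coverage probability is thus $H(y, \Delta) = \Phi(\Delta +
zy^{1/2}) - \Phi(\Delta - zy^{1/2})$. The function $H$ is bounded, even in its
second argument, and smooth near $(1, 0)$. Hence, for all $y \geq 0$ and
$\Delta$,
\[
  H(y, \Delta) = 1 - \alpha + z\phi(z)\left\{y - 1 - \Delta^2 -
  \frac{1 + z^2}{4}(y - 1)^2\right\} +
  O(\vert y - 1\vert^3 + \vert\Delta\vert^3).
\]
The remainder is $O_*(\nu^{3/2})$. Take expectations on $\mathcal{E}$, using
\eqref{eq:bias} and $\E\{(\gamma^\tsp W)^2\} = s^2$. By \eqref{eq:event}, the
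complement of $\mathcal{E}$ contributes $O(a^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If (i) fails, there is a sequence of models, targets, and parameters with $a \to
0$ along which $\J_1$ has coverage less than $1 - \alpha$. If (ii) fails, there
is one with $a\tau^2 \to 0$ along which the coverage of $\J_0$ is $1 - \alpha -
Ka^4$ with $K \to \infty$. In either case $v + s + g > 0$, since otherwise
$b(\hat\psi) = \mu$ almost surely by \eqref{eq:bv}. Pass to a subsequence along
which $(v, s, g)/(v + s + g)$ converges. There are three cases.

Suppose first that the limit of the third coordinate is positive. For (ii), this
is excluded by Lemma \ref{lem:g}. For (i), Lemma \ref{lem:expand} gives $\bar v
= O_\pr(g)$ and $\hat g/g \to 1$, so $\omega/g \to \infty$ in probability. Since
$e - \Delta = O_\pr(g^{1/2})$, the coverage tends to one, a contradiction.

Suppose next that $g/s \to 0$ and $v/s \to h < \infty$. The variable $N =
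\gamma^\tsp W/s$ is a standardized linear combination of independent $\chi^2_1$
variables with coefficients at most $a$ in absolute value. It is therefore
asymptotically standard normal. By Lemma \ref{lem:expand},
\[
  \tilde v/s = \tfrac12[h + N + \{(h + N)^2 + k_1\}^{1/2}] + o_\pr(1), \qquad
  \Delta/s^{1/2} = o_\pr(1).
\]
Also, $e/s^{1/2}$ is independent of $R$ and converges in distribution to
$h^{1/2}\xi$. Since $\alpha \leq 0.3$ implies $z \geq 1$, Theorem \ref{thm:ineq}
and the portmanteau theorem show that the lower limit of the coverage of $\J_0
\subseteq \J_1$ exceeds $1 - \alpha$. This is again a contradiction.

In the remaining case, we may take $v = 1$ and $s, g \to 0$. Because $k_1 > 1 +
z^2$, $k_2 > 2$, and $g_* \leq (1 + Ca)g$, the expression \eqref{eq:cover} is
eventually at least
\[
  1 - \alpha + c(s^2 + g + \eta) - C(a^2s + a^4) \geq
  1 - \alpha + c\eta - C'a^4
\]
for positive constants $c$, $C$, and $C'$. With $\eta = 0$, this contradicts $K
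\to \infty$. With $\eta = a^3$, the right side eventually exceeds $1 - \alpha$,
and the interval in Lemma \ref{lem:cover} is contained in $\J_1$. This completes
the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
After rescaling so that $v = 1$, \eqref{eq:ex} becomes $s^2 = 2/(n\psi^2)$ and
$g = 2/(n\psi)$. If $k_1 < 1 + z^2$, take $\psi = n^{-1/4}$. Then $g$, $a^3$,
and $a^2s$ are $o(s^2)$, so \eqref{eq:cover} is eventually less than $1 -
\alpha$. If $k_2 < 2$, take $\psi = \log n$. Then $s^2$, $a^3$, and $a^2s$ are
$o(g)$. Moreover, $\Pi(W) = \max(W, -t_n)$ with $t_n \to \infty$, so $g_*/g \to
1$. Again \eqref{eq:cover} is eventually less than $1 - \alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:length}}

For (i), Lemma \ref{lem:g} gives $g = O(as)$. By Lemma \ref{lem:expand}, each of
$\hat v - v - \gamma^\tsp W$, $\hat s - s$, $\hat g$, and $\omega$ is then
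$o_\pr(v + s)$. Put $N = \gamma^\tsp W/s$, or $N = W_1$ if $s = 0$. The function
$(w, u) \mapsto w + (w^2 + k_1u^2)^{1/2}$ is Lipschitz. Its value at $(v + sN,
s)$, divided by $v + s$, is bounded away from zero in probability. This proves
the expression for the length. The claim about coverage follows from Lemma
\ref{lem:cover}, since $g/v = O(as/v)$.

For (ii), consider the parameter $x = u^\circ/(2\tau)$ in standardized
coordinates. It belongs to the parameter set because $\mathbb{P} + \mathbb{K}
\subseteq \mathbb{P}$. The linear function given by $\gamma$ is nonnegative on
directions in $\mathbb{K}$, so \eqref{eq:tau} implies $\gamma^\tsp u^\circ \geq
\Vert\gamma\Vert = s$. The matrix $A(x)$ is positive semi-definite with $\Vert
A(x)\Vert_F^2 \leq 1/2$. By \eqref{eq:psd},
\[
  d(x)^\tsp G(x)d(x) \leq \gamma^\tsp x\,\Vert A(x)G(x)\Vert \leq \gamma^\tsp x/2,
\]
and hence \eqref{eq:bv} gives $v(x) \geq v + s/(4\tau)$.

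By equivariance, $\J - l_1^\tsp\check\beta$ is a function of $V^\tsp Y$. Under
$x$ and given $V^\tsp Y$, the variable $\mu - l_1^\tsp\check\beta$ is normal
with variance $v(x)$. Let $\mathcal{B}$ be the event in (ii). Outside
$\mathcal{B}$, the set has measure at most $2z'v(x)^{1/2}$, and so its
conditional coverage is at most $2\Phi(z') - 1$. Validity at $x$, the
Cauchy--Schwarz inequality, and \eqref{eq:chisq} now give
\[
  2\{\Phi(z) - \Phi(z')\} \leq \pr_x(\mathcal{B}) \leq
  2^{1/4}\pr_\psi(\mathcal{B})^{1/2}.
\]
Squaring proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:design}}

Here $C$ depends only on $c_1$ and $r$. Put $\tilde Z = V^\tsp Z$, $M = \Psi +
\sigma^2I_q$, and $B = \Sigma^{-1/2}\tilde ZM^{1/2}$. Note that $\sigma^2 > 0$
on $\mathbb{P}$, by (iii) if $\sigma^2$ is unknown. By (i), $\Sigma \geq \tilde
ZM\tilde Z^\tsp/c_1$, so $\Vert B\Vert^2 \leq c_1$. By (ii), the inequality
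$\Vert y\Vert^2 \leq c_1\Vert\tilde Z^\tsp y\Vert^2$ holds on a subspace of
dimension at least $q - m/4$. On that subspace, $y^\tsp\Sigma y \leq
c_1y^\tsp\tilde ZM\tilde Z^\tsp y$. Hence $B^\tsp B \geq P/c_1$ for an
orthogonal projection $P$ of rank at least $q - m/4$.

For $u \in \R{r}$, let $D = M^{-1/2}\Psi(u)M^{-1/2}$. Let $t = u_r/\sigma^2$, or
$t = 0$ if $\sigma^2$ is known. Then
\[
  A(u, \psi) = BDB^\tsp + t\sigma^2\Sigma^{-1}, \qquad
  \Vert\sigma^2\Sigma^{-1}\Vert \leq 1.
\]
By \eqref{eq:blocks}, every eigenvalue of $D$ has multiplicity at least $m$, so
$m\Vert D\Vert^2 \leq \Vert D\Vert_F^2$. Therefore
\[
  c_1^2\Vert BDB^\tsp\Vert_F^2 \geq \Vert PDP\Vert_F^2 \geq
  \Vert D\Vert_F^2 - (m/2)\Vert D\Vert^2 \geq \Vert D\Vert_F^2/2.
\]
On the null space of $\tilde Z^\tsp$, the matrix $A(u, \psi)$ acts as
multiplication by $t$. Thus (iii) gives $n_0t^2 \leq c_1\Vert A(u,
\psi)\Vert_F^2$. By the triangle inequality,
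\begin{equation} \label{eq:equiv}
  C^{-1}\Vert A(u, \psi)\Vert_F \leq \Vert D\Vert_F + n_0^{1/2}\vert t\vert \leq
  C\Vert A(u, \psi)\Vert_F .
\end{equation}
This proves identifiability. It also proves \eqref{eq:a}, because $\Vert A(u,
\psi)\Vert \leq c_1\Vert D\Vert + \vert t\vert$, and $n_0 \geq m$ whenever $t
\neq 0$.

Finally, suppose $\Vert u\Vert_\psi \leq 1$. By \eqref{eq:equiv}, $\vert t\vert
\leq Cn_0^{-1/2}$, and the block of $\Psi(u)$ for factor $j$ lies between $\pm
Cm_j^{-1/2}(\Psi_j + \sigma^2I)$. Let $u^\circ$ have blocks $Cm_j^{-1/2}(\Psi_j
+ \sigma^2I)$ and, if $\sigma^2$ is unknown, last element
$C\sigma^2n_0^{-1/2}$. Then $u^\circ + u \in \mathbb{K}$, and \eqref{eq:equiv}
shows that $\Vert u^\circ\Vert_\psi$ is bounded in terms of $c_1$ and $r$. This
proves \eqref{eq:tau}. \qed

\end{document}
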